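# A Minimax Theorem for Almost Sure Convergence Rates in Dominated Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,X_2,\dots$ be observations, not necessarily independent, whose law belongs to a Borel family with finite-dimensional densities. Suppose that the quantity of interest can be estimated almost surely at some rate, however slow. We ask which almost sure error bounds one estimator sequence can satisfy at every member of the family, a question raised by Chen for a density at a point. For randomized estimators in a compact action space and lower semicontinuous losses, we prove that a bound can be met at every member if and only if, under each prior, it can be met at almost every member. No constant is lost. For iid samples, either the bound can be met everywhere, or a single prior makes every estimator violate it with probability one. For iid samples, real or sup-norm errors and regular rates, the best constant is determined by a series of fixed-sample Bayes errors. As applications, we answer Chen's question and find the almost sure rate for $\int f^2$ for compactly supported densities of low smoothness.

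## § 1. Main Results and Their Applications

Let $X_1,X_2,\dots$ be drawn from an unknown member of a given family. We want to know how accurate an estimator sequence $\gamma_n=\gamma_n(X_1,\dots,X_n)$ can be, almost surely, at each member. Nothing is required to be uniform over the family.

Denote by $C_{k\alpha}$ the family of densities on $R^m$ whose partial derivatives of order $k-1$ are absolutely continuous in each variable, and whose derivatives of order $k$ have supremum norm less than $\alpha$. Farrell [2] found the best uniform rate for estimating $f(0)$ in this family. Chen [1] gave the following non-uniform result.

**Theorem** (Chen). *For iid samples, no estimator sequence satisfies $n^{k/(2k+m)}(\gamma_n-f(0))\to0$ in probability at every $f\in C_{k\alpha}$.*

He left open whether one can have
$$\gamma_n-f(0)=O(n^{-k/(2k+m)})\quad\text{a.s. for every } f\in C_{k\alpha}, \tag{1}$$
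and asked the same about the supremum norm. His argument is tied to one family, and the bad density that it produces depends on the estimator. It does not tell us what determines almost sure rates in general.

Later work has treated parts of this problem. Non-uniform rates for the risk are studied in [3] for function estimation and in [4, 5] for classification. Lower bounds with an iterated logarithm are given in [6–8], for guarantees that are uniform over the family. Wu and Santhanam [9] characterize eventual almost sure correctness when each error is observed, by decomposing the family into countably many parts. When the loss depends on the unknown law, as in estimation, their necessary condition differs from their sufficient condition.

We work in the following setting. The sequence $X=(X_1,X_2,\dots)$ has terms in a Polish space and law $P_\theta$, where $\theta$ ranges over a Borel subset $\Theta$ of a Polish space. A *prior* is a Borel probability measure on $\Theta$. The quantity of interest is a Borel map $T$ from $\Theta$ to a separable metric space $(M,d)$. We use two conditions.

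**(C1)** The map $\theta\mapsto P_\theta(E)$ is Borel for every event $E$. For each $n$, the laws of $(X_1,\dots,X_n)$ have densities with respect to a common $\sigma$-finite measure.

**(C2)** There are $M$-valued estimators $\beta_n$ and constants $b_n\to0$ such that, for every $\theta$, almost surely $d(\beta_n,T(\theta))\le b_n$ for all large $n$.

Actions lie in a compact metric space $A$. A *procedure* $\gamma=(\gamma_1,\gamma_2,\dots)$ is a randomized estimator sequence. Formally, it is a Markov kernel $Q(x,\cdot)$ from data sequences to $A^{\mathbb N}$ under which the law of $(\gamma_1,\dots,\gamma_n)$ depends only on $x_1,\dots,x_n$.

A *goal* is a countable union $S$ of closed subsets of $M\times A^{\mathbb N}$, such that membership in $S$ is unaffected by changing finitely many actions. For example, let $L_n:M\times A\to[0,\infty]$ be lower semicontinuous and let $a_n>0$. Each of the requirements
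$$L_n(T(\theta),\gamma_n)\le a_n\ \text{ for all large } n,\qquad\qquad L_n(T(\theta),\gamma_n)=O(a_n) \tag{2}$$
defines a goal. The probability of success is
$$s(\theta,\gamma)=P_\theta\big((T(\theta),\gamma)\in S\big).$$

Our main result is the following.

**Theorem 1.** *Under (C1) and (C2), for every goal,*
$$\max_\gamma\ \inf_{\theta}\ s(\theta,\gamma)=\inf_\pi\ \max_\gamma\int s(\theta,\gamma)\,\pi(d\theta), \tag{3}$$
*where $\pi$ ranges over priors and both maxima are attained. In particular, the goal can be met almost surely at every $\theta$ if and only if, for each prior, it can be met almost surely at almost every $\theta$.*

The classical minimax theorem [10] does not give (3). The laws $P_\theta$ of the whole sequence are usually mutually singular, and success depends only on the tail of the actions. The nearest results I know are the determinacy theorems of Shmaya [11] and Arieli and Levy [12], for games with finite sets of moves in which each move is eventually learned. They allow all Borel payoffs. In the present setting, the Appendix shows that (3) can fail already for a countable intersection of open sets. It can also fail if $A$ is not compact, or if (C2) is weakened to strong consistency.

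For iid samples there is a sharper conclusion.

**Theorem 2.** *Assume (C1) and (C2), and let the observations be iid under each $P_\theta$. For every goal, exactly one of the following holds.*

(I) *Some procedure has $s(\theta,\gamma)=1$ for every $\theta$.*

(II) *There is a prior $\pi$ such that every procedure has $s(\theta,\gamma)=0$ for $\pi$-almost every $\theta$.*

By the *sup-norm case* we mean that $M$ is a separable subset of $\ell_\infty(I)$, with $I$ finite or countable, that $A=[-\infty,\infty]^I$, and that the loss is $\|\gamma_n-T(\theta)\|=\sup_i|\gamma_{n,i}-T_i(\theta)|$. This includes real parameters. It also includes the uniform error of a density in $C_{k\alpha}$, computed at rational points.

In this case medians are lower medians, taken coordinatewise. We often use the following fact:
$$\text{if a law gives mass}>\tfrac12\text{ to }\{t:\|t-u\|\le r\},\text{ then its median lies in that set.} \tag{4}$$
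By (4), randomization is not needed to meet (2) almost surely in the sup-norm case: replace $\gamma_n$ by its conditional median given the data. Also, if $a_n\to0$, then (C2) is necessary for meeting (2) at every $\theta$, as one sees by moving $\gamma_n$ to a nearly closest point of $M$.

Under (C1) and (C2), the theorems have these consequences.

1. A goal that can be met almost surely on each compact subset of $\Theta$ can be met almost surely on $\Theta$. Indeed, priors are tight, so the right side of (3) equals one.

2. In the sup-norm case, the rate $O(a_n)$ is attainable a.s. at every $\theta$ if and only if, for each prior, the posterior median attains it a.s. at almost every $\theta$. Thus Doob's theorem [13] has a version with rates, and the converse of that version holds. The proof is at the end of § 2.

3. For iid samples, suppose that every procedure fails with positive probability at some parameter, which may depend on the procedure. Then one random parameter, chosen in advance, defeats each procedure with probability one.

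We next reduce the problem to fixed sample sizes. Call a positive sequence $\{a_n\}$ *regular* if $a_{n'}/a_n\to1$ whenever $n\to\infty$ and $n'/n\to1$. In the sup-norm case, the Bayes error for $n$ observations is
$$B_n(\pi,r)=\inf_{\gamma_n}\int P_\theta\big(\|\gamma_n-T(\theta)\|>r\big)\,\pi(d\theta).$$

**Theorem 3.** *In the sup-norm case, assume (C1), (C2) and iid observations. Let $\{a_n\}$ be regular and $0\le c<\infty$. The following are equivalent, all estimators being nonrandomized.*

(i) *Some estimator sequence has $\limsup_n\|\gamma_n-T(\theta)\|/a_n\le c$ a.s. for every $\theta$.*

(ii) *For each $c'>c$, some estimator sequence has*
$$\sum_n n^{-1}P_\theta\big(\|\gamma_n-T(\theta)\|>c'a_n\big)<\infty\quad\text{for every }\theta. \tag{5}$$

(iii) *For each $c'>c$ and each prior $\pi$, there is a prior $\pi'\ll\pi$ with $\sum_n n^{-1}B_n(\pi',c'a_n)<\infty$.*

The series (5) has the form of Spitzer's criterion [14] for the strong law of large numbers. The case $c=0$ describes the rates $o(a_n)$.

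Finally we return to Chen's family.

**Theorem 4.** *For iid samples, consider either of the following problems.*

(a) *The family is $C_{k\alpha}$, $T(f)=f(0)$, and $\psi_n=(n^{-1}\log\log n)^{k/(2k+m)}$.*

(b) *The family consists of the compactly supported members of $C_{k\alpha}$, where $m>4k$; $T(f)=\int f^2$, and $\psi_n=(n^{-2}\log\log n)^{2k/(4k+m)}$.*

*Some estimator sequence has $\gamma_n-T(f)=O(\psi_n)$ a.s. for every $f$ in the family. If $0<a_n=o(\psi_n)$, there is a prior on the family under which every estimator sequence has $\limsup_n|\gamma_n-T(f)|/a_n=\infty$ a.s.*

Hence (1) is impossible, and so is its version for the supremum norm. The upper bound in (a) is classical (see [15]). For the fixed-sample theory of (b), see [16, 17].

I do not know how far the domination in (C1) can be weakened.

## § 2. Proof of Theorem 1

We first show that countably many procedures can be merged into one. We then remove the part of $\Theta$ on which the goal can be met locally, and construct a prior on what remains.

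Write $\mathscr F_n=\sigma(X_1,\dots,X_n)$. By (C1), the density of $(X_1,\dots,X_n)$ is a Borel function of $\theta$ with values in a separable $L_1$ space. Countably many Borel maps from $\Theta$ to separable metric spaces can be made continuous by giving $\Theta$ a Polish topology with the same Borel sets ([18], § 13). We may therefore assume that:

- $\Theta$ is a complete separable metric space;
- $T$ is continuous;
- $\theta\mapsto P_\theta$ is continuous in total variation on each $\mathscr F_n$.

Put $\nu=\sum_i2^{-i}P_{\theta_i}$ for a dense sequence $\{\theta_i\}$. Then $P_\theta\ll\nu$ on $\mathscr F_n$ for all $\theta$ and $n$.

We may suppose that $S=\bigcup_lS_l$, where the $S_l$ are nonempty, closed and increasing. Let $\rho\le1$ be a compatible metric on $A$, and define
$$D_{lN}(u,t)=\inf\Big\{d(u,u')+\sum_{n\le N}2^{-n}\rho(t_n,t'_n):\ (u',t')\in S_l\Big\}.$$
This is a continuous function of $(u,t_1,\dots,t_N)$, and it is 1-Lipschitz in $u$. As $N\to\infty$ it increases to the distance from $(u,t)$ to $S_l$. The limit is zero exactly on $S_l$.

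The first lemma uses identification by enumeration (Gold [19]). For observed errors, a lemma of this kind appears in [9].

**Lemma 1.** *Let procedures $\gamma^1,\gamma^2,\dots$ be run independently given $X$. They can be combined into one procedure $\gamma$ such that, almost surely under every $\theta$, $\gamma$ meets the goal whenever at least one $\gamma^i$ does.*

*Proof.* Enumerate the pairs $(i,l)$. Say that a pair passes at time $n$ if
$$D_{ln}(\beta_n,\gamma^i)\le b_n.$$
Put $\gamma_n=\gamma^i_n$ for the first pair that passes, and $\gamma_n=\gamma_n^1$ if none does. This uses only data and actions up to time $n$, so $\gamma$ is a procedure.

Call $(i,l)$ true if $(T(\theta),\gamma^i)\in S_l$. By (C2) and the Lipschitz property, a true pair passes for all large $n$. For any other pair, $D_{ln}(\beta_n,\gamma^i)$ has a positive limit, so the pair fails for all large $n$. Only finitely many pairs precede the first true pair. Hence $\gamma$ eventually follows the procedure of that pair, and meets the goal. ∎

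Applying Lemma 1 to maximizing sequences shows that both maxima in (3) are attained.

The next two lemmas adapt the compactness and separation arguments of classical decision theory [10].

**Lemma 2.** *For any procedures $\gamma^1,\gamma^2,\dots$ there is a procedure $\gamma$ such that*
$$P_\theta\big((\gamma_1,\dots,\gamma_N)\in C\big)\ge\liminf_{i\to\infty}P_\theta\big((\gamma^i_1,\dots,\gamma^i_N)\in C\big)$$
*for all $\theta$, all $N$ and all closed $C\subset A^N$.*

*Proof.* Let $Q^i$ be the kernel of $\gamma^i$. For each $N$ take a countable dense subset of the unit ball of $C(A^N)$, and list all these functions as $\varphi_1,\varphi_2,\dots$. The maps
$$x\mapsto\Big(2^{-r}\int\varphi_r(t)\,Q^i(x,dt)\Big)_{r\ge1}$$
form a bounded sequence in the Hilbert space $L_2(\nu;\ell_2)$. By weak compactness and Mazur's lemma, there are finite convex combinations $\bar Q^i$ of $Q^i,Q^{i+1},\dots$ for which these maps converge in norm. Passing to a subsequence, we may assume that they converge $\nu$-almost everywhere.

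Let $\Omega_N\in\mathscr F_N$ be the set of $x$ at which the $A^N$-marginals of $\bar Q^i(x,\cdot)$ converge weakly, with $\Omega_0$ the whole space. These sets decrease. Since $A$ is compact, $\nu(\Omega_N)=1$, and so $P_\theta(\Omega_N)=1$ for every $\theta$.

On $\bigcap_N\Omega_N$, let $Q(x,\cdot)$ be the weak limit. On $\Omega_N\setminus\Omega_{N+1}$, use the limiting law for the first $N$ actions and a fixed action afterwards. The law of the first $n$ actions is then $\mathscr F_n$-measurable, so $Q$ defines a procedure. Identify $C$ with its cylinder in $A^{\mathbb N}$. The portmanteau theorem and Fatou's lemma give
$$E_\theta Q(X,C)\ge\limsup_iE_\theta\bar Q^i(X,C)\ge\liminf_iE_\theta Q^i(X,C).\qquad∎$$

**Lemma 3.** *Let $\emptyset\ne U\subset\Theta$, $l\ge1$ and $0<v\le1$. Suppose that no procedure satisfies $P_\theta((T(\theta),\gamma)\in S_l)\ge v$ for all $\theta\in U$. Then there are an integer $N$ and a finitely supported prior $\mu$ on $U$ such that*
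$$\int P_\theta\big(D_{lN}(T(\theta),\gamma)\le1/N\big)\,\mu(d\theta)\le v\quad\text{for every }\gamma. \tag{6}$$

*Proof.* Assume that no such $N$ and $\mu$ exist. Take a dense sequence $\{\theta_i\}$ in $U$. For fixed $N$, the vectors
$$\Big(P_{\theta_i}\big(D_{lN}(T(\theta_i),\gamma)\le1/N\big)\Big)_{i\le N}$$
form a convex set, since procedures can be mixed. If this set missed the open orthant $(v,\infty)^N$, a separating hyperplane would give a prior satisfying (6). Hence some procedure $\gamma^N$ makes all $N$ coordinates exceed $v$.

For $r\le N$, the inequality $D_{lN}\le1/N$ implies $D_{lr}\le1/r$. Lemma 2 therefore gives one procedure $\gamma$ with
$$P_{\theta_i}\big(D_{lr}(T(\theta_i),\gamma)\le1/r\big)\ge v\quad\text{for all } i,r.$$
Approximate any $\theta\in U$ by points $\theta_i$. By continuity of $T$, and of the laws on $\mathscr F_r$,
$$P_\theta\big(D_{lr}(T(\theta),\gamma)\le2/r\big)\ge v.$$
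As $r\to\infty$ these events decrease to $\{(T(\theta),\gamma)\in S_l\}$. This contradicts the hypothesis. ∎

We now prove (3). Its left side $v^*$ is clearly no larger than its right side, so we may assume $v^*<1$. Fix $v\in(v^*,1]$. It suffices to find a prior $\pi$ with
$$\int s(\theta,\gamma)\,\pi(d\theta)\le v\quad\text{for every }\gamma. \tag{7}$$

Call a set $U\subset\Theta$ *good* if some procedure has $s(\theta,\gamma)\ge v$ throughout $U$. By Lemma 1, a countable union of good sets is good. Since $\Theta$ has a countable base, the union $V$ of all good open sets is good. As $\Theta$ is not good, the closed set $W=\Theta\setminus V$ is nonempty.

No nonempty relatively open subset of $W$ is good. Indeed, if $O$ is open and $O\cap W$ is good, then $O\subset(O\cap W)\cup V$ is good, so $O\subset V$. Thus Lemma 3 applies to every nonempty relatively open subset of $W$, and to every $l$.

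We construct a random decreasing sequence of such subsets, starting with $U_0=W$. Given $U_{l-1}$, take $N$ and $\mu$ from Lemma 3, applied to $U_{l-1}$ and $l$. For each atom $\theta'$ of $\mu$, choose a relatively open neighbourhood $U(\theta')$ of diameter at most $1/l$, with closure contained in $U_{l-1}$. Take it so small that
$$d(T(\theta),T(\theta'))\le\frac1N,\qquad\sup_{E\in\mathscr F_N}|P_\theta(E)-P_{\theta'}(E)|\le\frac1l\qquad\text{for }\theta\in U(\theta'). \tag{8}$$
Draw $\theta'$ from $\mu$ and put $U_l=U(\theta')$.

By completeness, $\bigcap_lU_l$ consists of one point. This point is a continuous function of the branch followed in a finitely branching tree. Let $\pi$ be its law.

For any procedure $\gamma$ and any $\theta\in U(\theta')$, (8) gives
$$
\begin{aligned}
P_\theta\big((T(\theta),\gamma)\in S_l\big)&\le P_\theta\big(D_{lN}(T(\theta'),\gamma)\le1/N\big)\\
&\le P_{\theta'}\big(D_{lN}(T(\theta'),\gamma)\le1/N\big)+1/l .
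\end{aligned}
$$
Condition on the first $l-1$ draws and use (6). We obtain
$$\int P_\theta\big((T(\theta),\gamma)\in S_l\big)\,\pi(d\theta)\le v+1/l.$$
Letting $l\to\infty$ gives (7). Theorem 1 is proved.

It remains to verify consequence 2. The "if" part follows from Theorem 1. For the other part, let a nonrandomized $\gamma$ attain $O(a_n)$ at every $\theta$, and fix a prior. Under the joint law of $(\theta,X)$, the events
$$F_l=\{\|\gamma_n-T(\theta)\|\le la_n\text{ for all }n\ge l\}$$
have a union of probability one. By (C2), each of them is determined by $X$ up to a null set. Lévy's zero–one law gives $P(F_l\mid\mathscr F_n)\to1$ a.s. on $F_l$. By (4), on $F_l$ the posterior median is eventually within $la_n$ of $\gamma_n$, and hence within $2la_n$ of $T(\theta)$.

## § 3. Proof of Theorem 2

We need the following lemma.

**Lemma 4.** *Under the assumptions of Theorem 2, for every procedure $\gamma$ there is a procedure $\gamma'$ such that $s(\theta,\gamma)>0$ implies $s(\theta,\gamma')=1$.*

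*Proof.* Let $q_\theta(x)$ be the conditional probability that $\gamma$ succeeds at $\theta$, given $X=x$. Let $\sigma$ be a permutation that moves only indices up to some $r$. Apply $\gamma$ to the permuted data $\sigma x$, and replace its first $r$ actions by a fixed action. This is a procedure, and its conditional probability of success is $q_\theta(\sigma x)$. Take countably many copies of it for each such $\sigma$, and merge all of them by Lemma 1 into $\gamma'$.

If $s(\theta,\gamma)>0$, the symmetric event $\{q_\theta(\sigma X)>0\text{ for some }\sigma\}$ has positive probability. By the Hewitt–Savage law it has probability one. On this event, one of the conditionally independent copies succeeds almost surely, and then so does $\gamma'$. ∎

The alternatives (I) and (II) exclude each other. Suppose that (I) fails. By Lemma 4, the left side of (3) is zero. Hence there is a prior $\pi_0$ with $\int s(\theta,\gamma)\,d\pi_0\le1/2$ for all $\gamma$.

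Put $Z_\gamma=\{\theta:s(\theta,\gamma)>0\}$, a Borel set. Lemma 4 gives $\pi_0(Z_\gamma)\le1/2$ for all $\gamma$. A countable union of sets $Z_\gamma$ is again of this form, since we may mix the procedures with positive weights. So one of these sets, say $Z$, has maximal $\pi_0$-measure. Then $\pi_0(Z_\gamma\setminus Z)=0$ for every $\gamma$, and $\pi_0$ conditioned on $\Theta\setminus Z$ satisfies (II). Theorem 2 is proved.

## § 4. Proof of Theorem 3

We begin with a converse of the Borel–Cantelli lemma for symmetric events. The covariance estimate is a form of Hoeffding's variance bound for $U$-statistics [20].

**Lemma 5.** *Let $X_1,X_2,\dots$ be iid, and let the event $E_n\in\mathscr F_n$ be symmetric in $X_1,\dots,X_n$. Put $H_j=\bigcup_{2^j\le n<2^{j+1}}E_n$. Then $P(E_n\text{ infinitely often})$ is zero if $\sum_jP(H_j)<\infty$, and one otherwise.*

*Proof.* The convergent case is the Borel–Cantelli lemma. Write $p_j=P(H_j)$ and let $i<j$. The event $H_i$ depends on the first $2^{i+1}$ observations, and $H_j$ is invariant under permutations of the first $2^j$.

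Divide these $2^j$ observations into $q=2^{j-i-1}$ groups of size $2^{i+1}$. Evaluate the indicator of $H_i$ on each group, and let $Y$ be the average. Then $\operatorname{Var}Y\le p_i/q$, and by symmetry
$$\operatorname{Cov}(1_{H_i},1_{H_j})=\operatorname{Cov}(Y,1_{H_j})\le\sqrt{p_ip_j/q}\le2^{-(j-i-1)/2}\,\frac{p_i+p_j}2.$$
Consequently $Z_J=\sum_{j\le J}1_{H_j}$ satisfies
$$\operatorname{Var}Z_J\le\Big(1+\frac2{1-2^{-1/2}}\Big)EZ_J\le8\,EZ_J.$$
If $\sum p_j=\infty$, Chebyshev's inequality gives $Z_J\to\infty$ in probability. Since $Z_J$ increases, this holds almost surely. ∎

**Lemma 6.** *In the sup-norm case with iid observations, let $\tilde\gamma_n$ be the median of the values of a nonrandomized estimator $\gamma_n$ over all $n!$ orderings of the sample. Let $r_n$ be constants. If, $P_\theta$-a.s., $\|\gamma_n-T(\theta)\|\le r_n$ for all large $n$, then*
$$\sum_jP_\theta\big(\|\tilde\gamma_n-T(\theta)\|>r_n\text{ for some }n\in[2^j,2^{j+1})\big)<\infty. \tag{9}$$

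*Proof.* Let $\mathscr E_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ observations. These $\sigma$-fields decrease. Let $G_N$ be the event that $\|\gamma_n-T(\theta)\|>r_n$ for some $n\ge N$.

If $\tilde\gamma_n$ violates the bound for some $n\ge N$, then by (4) at least half of the orderings do, so $P_\theta(G_N\mid\mathscr E_n)\ge1/2$. By the maximal inequality for reversed martingales, this happens for some $n\ge N$ with probability at most $2P_\theta(G_N)$, which tends to zero. Thus $\tilde\gamma_n$ violates the bound only finitely often, almost surely. Lemma 5 gives (9). ∎

*(i) implies (ii).* Apply Lemma 6 with $r_n=c'a_n$. The sum of $1/n$ over a dyadic block is at most one, so (9) gives (5) for $\tilde\gamma$.

*(ii) implies (iii).* The sum in (5) is a finite Borel function of $\theta$. Let $\pi'$ be $\pi$ conditioned on a set of positive measure on which this function is bounded.

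*(iii) implies (i).* Fix $c''>c'>c$, and consider the goal
$$\|\gamma_n-T(\theta)\|\le c''a_n\quad\text{for all large }n. \tag{10}$$
Given any prior $\pi$, take $\pi'$ from (iii). Choose $\gamma_n$ with Bayes error at most $B_n(\pi',c'a_n)+1/n$. For $\pi'$-almost every $\theta$,
$$\sum_nn^{-1}1\{\|\gamma_n-T(\theta)\|>c'a_n\}<\infty\quad\text{a.s.} \tag{11}$$

By regularity, there is $\varepsilon\in(0,1)$ such that $c'a_i\le c''a_n$ whenever $n$ is large and $(1-\varepsilon)n<i\le n$. By (11), only $o(n)$ indices in this window have $\|\gamma_i-T(\theta)\|>c'a_i$. By (4), the median of the $\gamma_i$ over the window meets (10) a.s. for $\pi'$-almost every $\theta$.

Since $\pi'\ll\pi$ and $\pi$ was arbitrary, alternative (II) is impossible. By Theorem 2, (10) can be met a.s. at every $\theta$, and by (4) this needs no randomization.

It remains to pass to the constant $c$ itself. For each integer $q\ge1$ take $\gamma^q$ meeting (10) with $c''=c+1/q$, and replace infinite coordinates by zero. Fix $n$ and write $r_q=(c+1/q)a_n$. Put $t_1=\gamma_n^1$. Obtain $t_{q+1}$ by truncating each coordinate of $\gamma_n^{q+1}$ to lie within $r_q-r_{q+1}$ of the same coordinate of $t_q$. We claim that, for any $u\in M$,
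$$\|t_q-u\|\le r_q\ \text{ and }\ \|\gamma_n^{q+1}-u\|\le r_{q+1}\quad\text{imply}\quad\|t_{q+1}-u\|\le r_{q+1}. \tag{12}$$
This is clear in a coordinate that is not truncated. In a coordinate truncated from above,
$$u-r_{q+1}\le t_q+r_q-r_{q+1}=t_{q+1}\le\gamma_n^{q+1}\le u+r_{q+1}.$$
Truncation from below is symmetric, so (12) holds.

The limit $\gamma_n=\lim_qt_q$ exists and satisfies $\|\gamma_n-t_q\|\le a_n/q$. For fixed $q$, almost surely all of $\gamma^1,\dots,\gamma^q$ obey their bounds for large $n$. Then (12) gives $\|\gamma_n-T(\theta)\|\le(c+2/q)a_n$. As $q$ is arbitrary, (i) follows. Theorem 3 is proved.

## § 5. Proof of Theorem 4

Below, $C$ denotes constants that may depend on a fixed density but not on the sample size.

*Upper bounds.* We construct an estimate at $n=2^j$ and keep it until $2^{j+1}$. Put $y=2\log j$, so that $y\asymp\log\log n$. By the Borel–Cantelli lemma, it suffices to bound the error by $C\psi_n$ outside an event of probability $Ce^{-y}$.

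Take a bounded, even, compactly supported kernel $K$ with integral one and vanishing moments of orders $1,\dots,2k-1$. Write $K_h(x)=h^{-m}K(x/h)$.

In (a), use $n^{-1}\sum_iK_h(X_i)$ with $h^{2k+m}=y/n$. The bias is $O(h^k)$ by Taylor's formula. Bernstein's inequality bounds the random error by $C\{(y/(nh^m))^{1/2}+y/(nh^m)\}=O(h^k)$, with the required probability.

In (b), use
$$\frac1{n(n-1)}\sum_{i\ne i'}K_h(X_i-X_{i'}),\qquad h^{4k+m}=y/n^2.$$
The derivatives of $f$ of order $k$ are square integrable, and $|\hat K(\omega)-1|\le C|\omega|^{2k}$. By Plancherel's formula the bias is $O(h^{2k})$.

The linear term in the Hoeffding decomposition is an average of centred iid variables bounded by $C$. Outside probability $2e^{-y}$, its absolute value is at most $C\sqrt{y/n}$. This is $o(h^{2k})$ because $m>4k$.

For the remaining term we use the following inequality [21, 22]. Let $H$ be a bounded symmetric kernel with $EH(X_1,x)=0$ for all $x$, and let $y\ge1$. There is an absolute constant $L$ such that, outside probability $Le^{-y}$,
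$$\Big|\sum_{i\ne i'}H(X_i,X_{i'})\Big|\le L\big(n\|H\|_2\,y^{1/2}+n\|H\|_{\rm op}\,y+n^{1/2}\|H\|_{2,\infty}\,y^{3/2}+\|H\|_\infty\,y^2\big).$$
Here $\|H\|_2^2=EH^2(X_1,X_2)$, $\|H\|_{2,\infty}^2=\sup_xEH^2(X_1,x)$, and the operator acts on $L_2(f\,dx)$.

For the degenerate part of $K_h$, the four norms in the display are at most $Ch^{-m/2}$, $C$, $Ch^{-m/2}$ and $Ch^{-m}$. The operator bound follows from $\sup_x\int|K_h(x-z)|f(z)\,dz\le C$. After division by $n(n-1)$, we obtain
$$C\big(h^{2k}+y/n+h^{2k}y/\sqrt n+yh^{4k}\big)=O(h^{2k})=O(\psi_n).$$

*Lower bounds.* Let $\mathscr G$ consist of the $C^k$ densities that vanish outside $[-R,R]^m$ and whose derivatives of order $k$ are bounded by $\alpha/2$. Choose $R$ so large that $\mathscr G$ contains a density $g$ equal to a positive constant on $[-1,1]^m$. The set $\mathscr G$ lies in both families. In the $C^k$ norm it is convex, bounded, complete and separable, and $T$ is continuous on it. Condition (C1) holds, and the upper bounds give (C2).

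By Theorem 2, it suffices to show that $O(a_n)$ cannot be attained a.s. at every $f\in\mathscr G$. Suppose that it can, by an estimator that we may take nonrandomized. Its error is then eventually at most $r_n=\sqrt{a_n\psi_n}=o(\psi_n)$, almost surely. Put
$$p_j(f)=P_f\big(|\tilde\gamma_{2^j}-T(f)|>r_{2^j}\big).$$
Lemma 6 gives
$$\sum_jp_j(f)<\infty\quad\text{for every }f\in\mathscr G. \tag{13}$$

Each $p_j$ is lower semicontinuous. By Baire's theorem, there are an integer $J$ and a nonempty open subset of $\mathscr G$ on which $p_j\le1/4$ for all $j\ge J$. This subset contains $(1-\lambda)f_1+\lambda\mathscr G$ for some $f_1\in\mathscr G$ and $\lambda\in(0,1)$. Put $f_0=(1-\lambda)f_1+\lambda g$, which is bounded away from zero on $[-1,1]^m$.

Choose a smooth $\phi$ supported in $(-\frac12,\frac12)^m$, with $\int\phi=0$, $\phi(0)>0$, and derivatives of order $k$ bounded by $\alpha/2$. For integer vectors $z$ with $|z|_\infty\le1/(2h)$, set
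$$\phi_z(x)=\lambda h^k\phi(x/h-z),\qquad w_z=\int\phi_z^2/f_0\le Ch^{2k+m}.$$
The $\phi_z$ have disjoint supports. For small $h$, every function $f_0+\sum_z\xi_z\phi_z$ with $|\xi_z|\le1$ lies in $(1-\lambda)f_1+\lambda\mathscr G$.

Let $n=2^j$. In each problem we choose a possibly random $f$ of this form. Denote by $\Lambda$ the likelihood ratio of $n$ observations from $f$ against $f_0$, averaged over $f$.

In (a), take $f=f_0+\phi_0$. Then $T(f)-T(f_0)=\lambda\phi(0)h^k$, and
$$E_{f_0}\Lambda^2=(1+w_0)^n\le\exp(Cnh^{2k+m}).$$

In (b), take $f=f_0+\sum_z\xi_z\phi_z$ with independent fair signs, a standard choice for this functional (see [16, 17]). Then
$$T(f)-T(f_0)=\sum_z\int\phi_z^2+2\sum_z\xi_z\int f_0\phi_z.$$
The first sum is of exact order $h^{2k}$. The second is symmetric, so it is nonnegative with probability at least $1/2$. If $\xi'$ is an independent copy of $\xi$, then
$$E_{f_0}\Lambda^2=E\Big(1+\sum_z\xi_z\xi_z'w_z\Big)^n\le\prod_z\cosh(nw_z)\le\exp(Cn^2h^{4k+m}).$$

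In each case choose $h$ so that the final exponent equals $\log j$. Then $E_{f_0}\Lambda^2\le j$. With probability at least $1/2$, the difference $T(f)-T(f_0)$ is at least a fixed positive multiple of $\psi_n$, and so exceeds $2r_n$ for large $j$.

Since $p_j(f)\le1/4$, the mixture gives probability at least $3/8$ to the event $|\tilde\gamma_n-T(f_0)|>r_n$. By the Cauchy–Schwarz inequality,
$$(3/8)^2\le j\,p_j(f_0)\quad\text{for all large }j.$$
This contradicts (13). Theorem 4 is proved.

## Appendix

The following examples justify the remarks after Theorem 1.

**Example 1.** *Strong consistency cannot replace (C2).* This is a variant of Cover's problem of deciding whether a mean is rational [23, 24]. Let the observations be iid Bernoulli with mean $\theta\in[0,1]$. Put $T(\theta)=1/q$ if $\theta=p/q$ in lowest terms, and $T(\theta)=0$ if $\theta$ is irrational. Since $T$ is upper semicontinuous, the estimator $\sup\{T(u):|u-\bar X_n|\le n^{-1/4}\}$ is strongly consistent. Take $A=[0,1]$, and the goal $|\gamma_n-T(\theta)|\le1/n$ for all large $n$.

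Under any prior, $T(\theta)$ is almost surely a function of $X$ with countably many values. By Lévy's zero–one law its posterior mode is eventually correct. So the right side of (3) is one.

If a procedure had $s(\theta,\gamma)>1/2$ for all $\theta$, the irrationals in $[0,1]$ would equal
$$\bigcup_l\big\{\theta:\ P_\theta(\gamma_n\le1/n)\ge1/2\text{ for all }n\ge l\big\}.$$
This is a countable union of closed sets, which Baire's theorem rules out. So $\sup_\gamma\inf_\theta s(\theta,\gamma)\le1/2$.

**Example 2.** *The assumptions on $S$ and $A$ cannot be dropped.* Let $\Theta=M=\mathbb N^{\mathbb N}$ with its usual metric, and let $T(\theta)=\theta$. The data are $X_1=0$ and $X_{n+1}=\theta_n$, so (C1) and (C2) hold. Let $A$ be the compact space $\mathbb N\cup\{\infty\}$, and require
$$\theta_n<\gamma_n<\infty\quad\text{for infinitely many }n.$$
This defines a countable intersection of open sets, unaffected by changing finitely many actions.

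Given a prior, choose finite constants $\gamma_n$ with $\pi(\theta_n\ge\gamma_n)\le2^{-n}$. They succeed almost surely. Given a procedure, the law of $\gamma_n$ depends only on $\theta_1,\dots,\theta_{n-1}$. We can therefore choose $\theta_n$ recursively so that $P_\theta(\theta_n<\gamma_n<\infty)\le2^{-n}$. At this $\theta$ the procedure fails almost surely. Thus the two sides of (3) are zero and one.

The same argument applies to the noncompact space $A=\mathbb N$ and the goal $\theta_n<\gamma_n$ for all large $n$.
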